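# On the Solvability of Variational-Like Inequalities for Conically Relaxed η-α Monotone Mappings, with a Converse in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We introduce conically relaxed η-α monotone mappings, for which $\alpha(tz)$ need not be $o(t)$ along every ray. Keeping the other hypotheses of Kutbi and Sintunavarat, we extend their existence theorem for variational-like inequalities to this strictly larger class. For weakly lower semicontinuous $\alpha\le0$ and bounded domains with interior in a Hilbert space of dimension at least two, the result is exact: all such problems are solvable if and only if $\limsup_{t\to0^+}\max\{\alpha(tz),\alpha(-tz)\}/t\ge0$ for a dense set of $z$. In finite dimensions, under continuity along segments, we also remove the semicontinuity of α. A semimonotone version is included.

## 1. Introduction

Variational inequalities describe equilibrium in mechanics, optimization, and economics. Their existence theory goes back to Minty [1] and to Hartman and Stampacchia [2]. One of its basic facts is that continuity along segments can replace continuity when the operator is monotone. It is natural to ask how much monotonicity this requires.

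A common way to weaken monotonicity is the inequality
$$\langle Tx-Ty,\eta(x,y)\rangle\ge\alpha(x-y),\qquad\forall x,y\in K.\tag{1}$$
For $\eta(x,y)=x-y$, it appears in Dubinskii's operators of semibounded variation [3]; see Kasyanov [4] for recent results. Fang and Huang [5] proved existence when α is weakly lower semicontinuous and homogeneous of degree $p>1$. Kutbi and Sintunavarat [6, Theorem 12] replaced homogeneity by two limit conditions, which give $\alpha(tz)=o(t)$ for every $z$. There are also pseudomonotone, quasimonotone, set-valued, and equilibrium versions [7–10], and Luc [11] treated pseudomonotonicity on dense sets of points. These works give sufficient conditions. To our knowledge, none determines the functions α for which (1) guarantees a solution.

In this paper we address that question. Under the remaining hypotheses of [6], a solution exists unless α decreases linearly on a whole cone that is thick in the domain (Theorem 10). This covers mappings that are neither weakly relaxed monotone for any α nor pseudomonotone in the sense of Brézis [12] (Example 12). Conversely, in a Hilbert space of dimension at least two, every open cone of this kind, however narrow, produces an unsolvable problem when $\alpha\le0$. We thus obtain a necessary and sufficient condition for domains with interior (Theorem 17). In finite dimensions, with continuity along segments, existence needs no regularity of α (Theorem 19), and countably many increments $x-y$ in (1) suffice (Corollary 20). We claim no converse for infinite-dimensional domains that lack interior or span a non-Hilbertian space.

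## 2. Preliminaries

Until Section 4, $K$ is a nonempty closed convex subset of a real Banach space $E$, and
$$T:K\to E^*,\qquad\eta:K\times K\to E,\qquad\alpha:E\to\mathbb R\cup\{-\infty\}.$$
The function $f:K\to\mathbb R\cup\{\infty\}$ is proper, convex, and lower semicontinuous, with domain $D=\{f<\infty\}$. Unqualified topological terms refer to the norm. Put
$$\varphi(x,y)=\langle Tx,\eta(y,x)\rangle+f(y)-f(x),\qquad x\in D,\ y\in K.\tag{2}$$
We study the problem
$$\text{find }x\in D\text{ such that }\varphi(x,y)\ge0,\quad\forall y\in K,\tag{3}$$
under the following conditions from [5, 6]:

(a) $\eta(x,y)+\eta(y,x)=0$ for $x,y\in K$;

(b) $x\mapsto\langle Tz,\eta(x,y)\rangle$ is convex and lower semicontinuous whenever $y,z\in K$.

*Definition 1* (see [5, 6]). We call $T$ *η-hemicontinuous* if $\langle T(x+t(y-x)),\eta(y,x)\rangle\to\langle Tx,\eta(y,x)\rangle$ as $t\to0^+$, for all $x,y\in K$.

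*Definition 2* (see [6]). We call $T$ *weakly relaxed η-α monotone* if (1) holds with a real-valued α satisfying
$$\lim_{t\to0^+}\alpha(tz)=\lim_{t\to0^+}\frac{d}{dt}\alpha(tz)=0,\qquad\forall z\in E.\tag{4}$$

*Remark 3.* Write $\hat\alpha(z)=\max\{\alpha(z),\alpha(-z)\}$. Under (a), the left side of (1) is symmetric in $x$ and $y$, so (1) gives
$$\varphi(x,y)+\varphi(y,x)+\hat\alpha(y-x)\le0,\qquad\forall x,y\in D.\tag{5}$$
Under (a) and (b), $\varphi(x,x)=0$ and $\varphi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 4** (Fan [13]). *Let $M$ be a nonempty subset of a Hausdorff topological vector space, and let $F(y)$, $y\in M$, be closed sets, one of them compact. Suppose that $F$ is a KKM mapping, that is, $\operatorname{co}Y\subset\bigcup_{y\in Y}F(y)$ for all finite $Y\subset M$. Then $\bigcap_{y\in M}F(y)\ne\emptyset$.*

**Lemma 5** (Kempisty [14]). *A separately continuous real function $g$ on an open set $V\subset\mathbb R^d$ is quasi-continuous. In particular, if $g\le c$ on a dense subset of $V$, then $g\le c$ on $V$.*

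## 3. Variational-Like Inequalities with Conically Relaxed η-α Monotone Mappings

We first define the new class and prove existence. We then show that its defining condition is necessary, and finally remove the semicontinuity of α in finite dimensions.

*Definition 6.* A closed convex set $B\subset D$ is *thick in $D$* if there is $b\in B$ such that, for every $y\in D$, we have $b+t(y-b)\in B$ for some $t>0$. We say that α has a *negative cone over $D$* if there are $x\in\overline D$, a set $B$ thick in $D$, and $\varepsilon>0$ such that
$$\hat\alpha(t(y-x))\le-\varepsilon t,\qquad\forall y\in B,\ 0<t\le\varepsilon.\tag{6}$$
The mapping $T$ is *conically relaxed η-α monotone* (relative to $D$) if (1) holds and α has no negative cone over $D$.

*Remark 7.* Consider the cone
$$\Gamma(\alpha)=\Big\{z\in E:\ \limsup_{t\to0^+}\frac{\hat\alpha(tz)}t\ge0\Big\}.\tag{7}$$
If (6) holds, then $B-x$ misses $\Gamma(\alpha)$. By L'Hôpital's rule, (4) implies $\Gamma(\alpha)=E$. Hence every weakly relaxed η-α monotone mapping is conically relaxed η-α monotone, whatever $D$ is.

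We call $D$ *solid in* a closed subspace $X$ if a translate of $D$ lies in $X$ and has nonempty interior there. For such domains, Definition 6 takes a simple form.

**Lemma 8.** *Let $D$ be solid in $X$. Then α has a negative cone over $D$ if and only if there are a nonempty open set $U\subset X$ and $\varepsilon>0$ with*
$$\hat\alpha(tz)\le-\varepsilon t,\qquad\forall z\in U,\ 0<t\le\varepsilon.\tag{8}$$
*If α is lower semicontinuous, this happens exactly when $\Gamma(\alpha)\cap X$ is not dense in $X$.*

*Proof.* Assume (6). Since $D-b\subset\bigcup_n n(B-b)$, Baire's theorem shows that $B-b$ has interior in $X$. Take for $U$ the interior of $B-x$.

Conversely, assume (8). Choose a relative interior point $x$ of $D$, a closed ball $V\subset U$, and $\lambda\in(0,1]$ with $B=x+\lambda V\subset D$. Then $B$ is thick, and (6) holds with $\varepsilon\lambda$ in place of $\varepsilon$.

A set $U$ satisfying (8) misses $\Gamma(\alpha)$. On the other hand, a nonempty open set missing $\Gamma(\alpha)$ is covered by the sets
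$$\{z\in X:\hat\alpha(tz)\le-t/n\ \text{ for }0<t\le1/n\},\qquad n\ge1.$$
If α is lower semicontinuous, these sets are closed, so one of them has interior. This gives (8). □

The next result is a Minty-type lemma.

**Theorem 9.** *Let $T$ be η-hemicontinuous and conically relaxed η-α monotone, let* (a) *and* (b) *hold, and let α be lower semicontinuous on $K-K$. Then $x\in D$ solves* (3) *if and only if*
$$\langle Ty,\eta(y,x)\rangle+f(y)-f(x)\ge\hat\alpha(y-x),\qquad\forall y\in D.\tag{9}$$

*Proof.* The left side of (9) is $-\varphi(y,x)$, so every solution satisfies (9) by (5).

Conversely, assume (9). For $y\in D$ and $0<t<1$, apply it to $y_t=x+t(y-x)$. Convexity gives
$$\hat\alpha(t(y-x))\le t\big[\langle Ty_t,\eta(y,x)\rangle+f(y)-f(x)\big].$$
By η-hemicontinuity,
$$\limsup_{t\to0^+}\frac{\hat\alpha(t(y-x))}t\le\varphi(x,y),\qquad\forall y\in D.\tag{10}$$

Suppose that $\varphi(x,y_0)<-c<0$ for some $y_0$. The set $C=\{y\in K:\varphi(x,y)\le-c\}$ is a nonempty closed convex subset of $D$. By (10), it is the union of the closed sets
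$$C_n=\{y\in C:\hat\alpha(t(y-x))\le-t/n\ \text{ for }0<t\le1/n\}.$$
Baire's theorem provides $n$, $y_1\in C$, and $r>0$ such that
$$B=\{y\in C:\|y-y_1\|\le r\}\subset C_n.$$

For small $s>0$, the point $b=y_1+s(y_0-y_1)$ satisfies $\|b-y_1\|<r$ and $\varphi(x,b)<-c$. By convexity, for each $y\in D$ we have $b+t(y-b)\in B$ when $t>0$ is small. Thus $B$ is thick in $D$, and (6) holds with $\varepsilon=1/n$. This contradiction shows that $x$ solves (3). □

**Theorem 10.** *Let $K$ be a nonempty weakly compact convex subset of a real Banach space. Suppose that $T$ is η-hemicontinuous and conically relaxed η-α monotone, that* (a) *and* (b) *hold, and that*

(c) *α is weakly lower semicontinuous on $K-K$.*

*Then problem* (3) *has a solution.*

*Proof.* For $y\in D$, let $F(y)=\{u\in D:\varphi(u,y)\ge0\}$. If $u=\sum t_iy_i$ is a convex combination of points of $D$, then
$$0=\varphi(u,u)\le\sum t_i\varphi(u,y_i).$$
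So $F$ is a KKM mapping. By Lemma 4, some $x$ belongs to the weak closure of every $F(y)$. Since $D$ is convex, $x\in\overline D$.

Let $y\in D$ satisfy $\hat\alpha(y-x)>-\infty$. By (5), every $u\in F(y)$ satisfies
$$\langle Ty,\eta(u,y)\rangle+f(u)+\hat\alpha(y-u)\le f(y).\tag{11}$$
Each term on the left is weakly lower semicontinuous in $u$, and none equals $-\infty$ at $x$. Hence (11) holds at $u=x$. This shows that $x\in D$ and that (9) holds at this $y$.

At least one such $y$ exists. Otherwise $\hat\alpha=-\infty$ on $D-x$, and by (c) on $\overline D-x$. Then (6) would hold with the thick set $B=\{f\le f(b)+1\}$, for any $b\in D$.

Thus $x\in D$. Inequality (9) is trivial at the remaining points $y$, so Theorem 9 applies. □

Remark 7 and Lemma 8 give the following consequence. Its first case contains [6, Theorem 12].

**Corollary 11.** *Let $K$ be weakly compact, let $T$ be η-hemicontinuous and satisfy* (1), (a), *and* (b), *and let α be weakly lower semicontinuous. Then* (3) *has a solution if either*

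(i) *$\Gamma(\alpha)=E$, or*

(ii) *$D$ is solid in a closed subspace $X$ and $\Gamma(\alpha)\cap X$ is dense in $X$.*

The next example shows that we have gained new mappings, and not only new functions α.

*Example 12.* Let $\eta(x,y)=x-y$ and
$$K=\{(s,r)\in\mathbb R^2:s\ge-1,\ (\max\{s,0\})^2\le r\le1\}.$$
Put $T(s,r)=(\frac12,0)$ for $s\le0$, and
$$T(s,r)=\Big(\frac12-\frac{s^2}r,\ -\frac{s^2}{r^{3/2}}\Big)\qquad\text{for }s>0.$$
This mapping is continuous away from the extreme point $0$ and along every ray from $0$. So it is continuous on all segments.

Let $z=(\sigma,\rho)$. At a point with $s>0$, write $q=s/\sqrt r\in(0,1]$ and $m=s\rho/r$. Then
$$\sqrt r\,\langle T'(s,r)z,z\rangle=-2q\sigma^2+(q-2)\sigma m+\tfrac32m^2\ge-3\sigma^2.$$
Suppose that distinct points $x,y\in K$ have nonnegative first coordinates. Let $z=x-y$, and let $R$ be their larger second coordinate. Then $R\ge\max\{\sigma^2,|\rho|\}$, and the mean of $r^{-1/2}$ on $[x,y]$ is at most $2/\sqrt R$. Integration gives (1) with the continuous function
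$$\alpha(\sigma,\rho)=-\frac{6\sigma^2}{\max\{|\sigma|,\sqrt{|\rho|}\}},\qquad\alpha(0)=0.$$
If only a fraction $\lambda>0$ of $[x,y]$ lies in $\{s\ge0\}$, we obtain the lower bound $\alpha(\lambda z)/\lambda\ge\alpha(z)$. On the remaining segments $T$ is constant. So (1) holds on $K$. Since $\alpha(tz)=O(t^{3/2})$ for $\rho\ne0$, Corollary 11(ii) applies with every real-valued $f$.

Now take $x_t=(t,t^2)$ and $y_t=(0,t^2)$, where $0<t\le1$. Then
$$\langle Ty_t,x_t-y_t\rangle=t/2,\qquad\langle Tx_t,x_t-y_t\rangle=-t/2.$$
Any β that can replace α in (1) therefore has $\beta(t,0)\le-t$ and violates (4). The same pairs exclude relaxed pseudomonotonicity and quasimonotonicity with an $o(t)$ error.

Finally, $x_t\to0$ and $\langle Tx_t,x_t\rangle\to0$, whereas for $y=(-1,0)$,
$$\lim_{t\to0^+}\langle Tx_t,x_t-y\rangle=-\tfrac12<\tfrac12=\langle T0,0-y\rangle.$$
Hence $T$ is not pseudomonotone in the sense of Brézis.

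For unbounded sets we have the following extension of [6, Theorem 15].

**Theorem 13.** *Let $E$ be reflexive, and keep the hypotheses of Theorem 10 except weak compactness. Suppose that there is $x_0\in D$ with $\varphi(x,x_0)<0$ for all $x\in D$ of sufficiently large norm. Then* (3) *has a solution.*

*Proof.* In the proof of Theorem 10, compactness was used only to apply Lemma 4. Here $F(x_0)$ is bounded, so its weak closure is weakly compact and the same proof applies. □

We turn to necessity. The construction uses a quotient that is constant on parabolas, as in the classical examples of discontinuous functions that are continuous on all lines (see [15]).

**Lemma 14.** *Let $Z$ be a Hilbert space, possibly $\{0\}$, and put $W=\mathbb R\times Z$ and $H=\mathbb R\times W$. There are a bounded closed convex set $K_0\subset[0,1]\times W$ with nonempty interior and a mapping $S:K_0\to H$ such that:*

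(i) *$\|Sx\|\le7$, and $S$ is continuous on every segment;*

(ii) *$\langle Sx-Sy,x-y\rangle\ge0$ whenever $x-y=(\sigma,w)$ with $\|w\|\ge13|\sigma|$;*

(iii) *for every $\lambda\ge0$ and $x\in K_0$, some $y\in K_0$ satisfies $\langle Sx+\lambda x,y-x\rangle<0$.*

*Proof.* Let
$$K_0=\{(s,r,u)\in\mathbb R\times\mathbb R\times Z:\ s^2+\|u\|\le r\le s\}.$$
It has $(\frac12,\frac38,0)$ as an interior point and $0$ as an extreme point. At every nonzero point of $K_0$ we have $s,r>0$, and we put
$$q=s^2/r\in(0,1],\qquad\theta=r/s\in(0,1],\qquad\kappa=q/r.$$
Define
$$S(s,r,u)=(2q-1,\ 6-5q,\ \kappa u),\qquad S0=(-1,6,0).$$
Since $\|u\|\le r$, we have $\|Sx\|\le7$. The formula is smooth for $r>0$. Along a ray $tx$, the quantity $q$ is linear in $t$ and $u/r$ is constant, so $S(tx)\to S0$. This proves (i).

The derivatives of $q$ and $\kappa$ in a direction $z=(\sigma,\rho,h)$ are $\kappa(2\theta\sigma-\rho)$ and $2\kappa(\theta\sigma-\rho)/r$. Therefore, for $x\ne0$,
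$$\kappa^{-1}\langle S'(x)z,z\rangle=(2\theta\sigma-\rho)(2\sigma-5\rho)+\|h\|^2+2(\theta\sigma-\rho)\langle u/r,h\rangle.$$
The first term is at least $5\rho^2-12|\sigma\rho|\ge\frac92\rho^2-72\sigma^2$. The last is at least $-4\sigma^2-4\rho^2-\frac12\|h\|^2$. Hence
$$\kappa^{-1}\langle S'(x)z,z\rangle\ge\tfrac12(\rho^2+\|h\|^2)-76\sigma^2.$$
This is nonnegative if $\|(\rho,h)\|\ge13|\sigma|$. Together with (i), it gives (ii).

For (iii), there are three cases. If $r>s^2$, the choice $y=(s,s^2,0)$ gives
$$\langle Sx+\lambda x,y-x\rangle=(6-5q+\lambda r)(s^2-r)-(\kappa+\lambda)\|u\|^2<0.$$
If $r=s^2>0$, then $u=0$ and $Sx=(1,1,0)$, so $y=0$ works. If $x=0$, then $y=(\frac17,\frac1{49},0)$ gives the value $-\frac1{49}$. □

A linear change of variables places all the nonmonotone directions of $S$ inside any prescribed open double cone.

**Theorem 15.** *Let $X\subset E$ be a closed subspace isomorphic to a Hilbert space, with $\dim X\ge2$. Suppose that α satisfies* (8) *for some $U$ and $\varepsilon$, and that for some $C,R>0$,*
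$$\alpha(z)\le C\|z\|^2,\qquad\forall z\in X,\ \|z\|\le R.\tag{12}$$
*Let $\eta(x,y)=x-y$ and $f=0$. Then there are a weakly compact convex set $K$, solid in $X$, and a mapping $T:K\to E^*$ satisfying* (1) *for which* (3) *has no solution. Moreover, $x\mapsto Tx|_X$ is bounded and norm continuous on every segment.*

*Proof.* Choose $v\in U\setminus\{0\}$ and a closed complement $Y$ of $\mathbb Rv$ in $X$. For a suitable $Z$ in Lemma 14, there is an isomorphism $L_0:W\to Y$. Scale it so that $v+L_0w\in U$ whenever $\|w\|\le13$. Define an isomorphism $L:H\to X$ by
$$L(\sigma,w)=\delta(\sigma v+L_0w),$$
where $\delta\in(0,\varepsilon]$ is so small that $K=LK_0$ has diameter at most $R$. This set is weakly compact because $X$ is reflexive.

Put $\mu=\varepsilon\delta/196$ and $\lambda=C\|L\|^2$. For $x\in K_0$, let $T(Lx)\in E^*$ be a Hahn–Banach extension of the functional on $X$ given by
$$\langle T(Lx),Lz\rangle=\langle\mu Sx+\lambda x,z\rangle,\qquad z\in H.$$
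Lemma 14(i) gives the stated regularity. Lemma 14(iii), applied with $\lambda/\mu$, excludes a solution.

To check (1), let $x,y\in K_0$ and $z=x-y=(\sigma,w)$, so that $|\sigma|\le1$. If $\|w\|\ge13|\sigma|$, then
$$\langle T(Lx)-T(Ly),Lz\rangle\ge\lambda\|z\|^2\ge C\|Lz\|^2\ge\alpha(Lz).$$
If $\|w\|<13|\sigma|$, then $\|z\|\le14|\sigma|$ and $Lz=\delta\sigma\,(v+L_0(w/\sigma))\in\delta\sigma U$. By (8),
$$\langle T(Lx)-T(Ly),Lz\rangle\ge-14\mu\|z\|\ge-\varepsilon\delta|\sigma|\ge\alpha(Lz).\qquad\square$$

For lower semicontinuous α, condition (12) is automatic unless there are no problems to consider.

**Lemma 16.** *Let α be lower semicontinuous. If* (1), (a), *and* (b) *hold for some data with $D$ solid in $X$, then* (12) *holds for some $C,R>0$.*

*Proof.* Let Ω be the relative interior of $D$. For $x\in\Omega$, the lower semicontinuous convex function $\varphi(x,\cdot)$ is finite, hence continuous, on Ω. Choose a subgradient $\xi(x)\in X^*$ of it at $x$. By (5),
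$$\langle\xi(y)-\xi(x),y-x\rangle\ge\alpha(y-x),\qquad x,y\in\Omega.$$
Divide $[x,y]$ into $N$ equal parts and add the corresponding inequalities. This gives
$$N^2\alpha\big((y-x)/N\big)\le\langle\xi(y)-\xi(x),y-x\rangle.\tag{13}$$

By Baire's theorem, some set $A=\{x\in\Omega:\|\xi(x)\|\le m\}$ is dense in a ball of Ω, with center $a$ and radius $3R$, say. For $z\in X$ with $0<\|z\|\le R$, choose $N$ with $R\le N\|z\|\le2R$. Take $x_j,y_j\in A$ with $x_j\to a$ and $y_j\to a+Nz$. Then (13) and lower semicontinuity yield
$$\alpha(z)\le2m\|z\|/N\le(2m/R)\|z\|^2.$$
Finally, $\alpha(0)\le0$ by (1). □

Call the data $(K,T,\eta,f)$ *α-admissible* if $K$ is weakly compact, $T$ is η-hemicontinuous, and (1), (a), and (b) hold. We can now state the exact replacement for (4).

**Theorem 17.** *Let α be weakly lower semicontinuous, and let $X\subset E$ be a closed subspace isomorphic to a Hilbert space, with $\dim X\ge2$. Assume that α-admissible data with $D$ solid in $X$ exist, as they do when $\alpha\le0$. Then the following are equivalent:*

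(i) *problem* (3) *is solvable for all α-admissible data with $D$ solid in $X$;*

(ii) *it is solvable for all such data with $\eta(x,y)=x-y$ and $f=0$;*

(iii) *no nonempty open $U\subset X$ and $\varepsilon>0$ satisfy* (8);

(iv) *$\Gamma(\alpha)\cap X$ is dense in $X$.*

*Proof.* If $\alpha\le0$, then $T=0$ on the unit ball of $X$ provides admissible data. Clearly (i) implies (ii). Lemma 16 and Theorem 15 show that (ii) implies (iii). Lemma 8 gives the equivalence of (iii) and (iv), and Corollary 11 shows that (iv) implies (i). □

Finite-dimensional subspaces are always Hilbertian, so we also obtain a characterization valid in every Banach space.

**Corollary 18.** *Let $\alpha\le0$ be weakly lower semicontinuous, and let $k\ge2$ be an integer. Problem* (3) *is solvable for all α-admissible data with $k\le\dim D\le\infty$ if and only if $\Gamma(\alpha)\cap X$ is dense in every $k$-dimensional subspace $X$.*

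*Proof.* Necessity follows from Theorem 17. Conversely, if such a problem is unsolvable, Theorem 10 gives a negative cone (6). Since $B$ has the same affine hull as $D$, the set $B-x$ contains $k$ linearly independent vectors. Their combinations with positive coefficients form an open subset of their span. This subset misses $\Gamma(\alpha)$ by Remark 7 and the convexity of $B$. □

Next we remove condition (c) in finite dimensions, at the price of a stronger form of hemicontinuity. The construction of the cone $V$ below adapts the conical quasi-continuity argument of Banakh and Maslyuchenko [15].

**Theorem 19.** *Let $K$ be compact and finite-dimensional, let $T$ be conically relaxed η-α monotone, and let* (a) *and* (b) *hold. Suppose that, for each $y\in K$, the function $x\mapsto\langle Tx,\eta(y,x)\rangle$ is continuous on every segment in $K$. Then* (3) *has a solution. No semicontinuity or measurability of α is required.*

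*Proof.* We may assume that $K=\overline D$ and that $D$ is not a single point. We work in the affine hull of $D$, where $D$ and $K$ have the same nonempty interior Ω. Set $\varphi(x,y)=-\infty$ for $x\in K\setminus D$ and $y\in D$.

Suppose that there is no solution. We claim that each $x\in K$ has a neighborhood $O$ in $K$ and a vector $w$ such that
$$O+w\subset\Omega,\qquad\varphi(u,u+w)<0\quad\forall u\in O\cap D.\tag{14}$$

By convexity, $\varphi(x,\cdot)$ is negative at some point of Ω, and hence near that point. So there are a full-dimensional simplex $\Sigma\subset\Omega$, with vertices $p_i$, and $c>0$ such that the function
$$g(u)=\max_i\varphi(u,p_i)$$
satisfies $g(x)<-c$. This function is continuous on segments in Ω. Since $f$ is lower semicontinuous, we also have $\limsup_{t\to0^+}g(x+t(y-x))\le g(x)$ for $y\in\Omega$. The sets
$$U_n=\{y\in\operatorname{int}\Sigma:\ g(x+t(y-x))\le-c\ \text{ for }0<t\le1/n\}$$
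therefore cover $\operatorname{int}\Sigma$. By Baire's theorem, some $U_n$ is dense in a nonempty open set $U\subset\operatorname{int}\Sigma$. Thus $g\le-c$ on a dense subset of the open set
$$V=\{x+t(y-x):y\in U,\ 0<t<1/n\}\subset\Omega.$$
By Lemma 5 and convexity,
$$\varphi(p,q)\le-c,\qquad\forall p\in V,\ q\in\Sigma.\tag{15}$$

Fix $0<\varepsilon<\min\{c,1/n\}$. By Lemma 8, condition (8) fails for $U-x$. Hence there are $y\in U$ and $t\in(0,\varepsilon]$ such that $w=t(y-x)$ satisfies $\hat\alpha(w)>-\varepsilon t$. For $u$ in a neighborhood $O$ of $x$, we have
$$p=u+w\in V,\qquad q=u+y-x\in\Sigma,\qquad p=(1-t)u+tq.$$
If also $u\in D$, then
$$0=\varphi(p,p)\le(1-t)\varphi(p,u)+t\varphi(p,q),$$
so $\varphi(p,u)\ge ct$ by (15). Now (5) gives $\varphi(u,p)<\varepsilon t-ct<0$. This proves (14).

Cover $K$ by finitely many such neighborhoods $O_i$, with vectors $w_i$, and take a subordinate continuous partition of unity $(\psi_i)$. The continuous mapping $u\mapsto\sum_i\psi_i(u)(u+w_i)$ sends $K$ into Ω. By Brouwer's theorem it has a fixed point $u\in\Omega$. Then
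$$0=\varphi(u,u)\le\sum_{\psi_i(u)>0}\psi_i(u)\,\varphi(u,u+w_i)<0,$$
a contradiction. □

**Corollary 20.** *Let $E=\mathbb R^d$ with $d\ge2$, $\eta(x,y)=x-y$, and $f=0$. Consider compact convex sets $K$ with nonempty interior and mappings $T$ that are continuous on segments.*

(i) *For an arbitrary $\alpha:\mathbb R^d\to[-\infty,0]$, all such problems satisfying* (1) *are solvable if and only if no nonempty open $U\subset\mathbb R^d$ and $\varepsilon>0$ satisfy* (8).

(ii) *Let $w_j\to0$ be distinct nonzero vectors such that every unit vector is a cluster point of $(w_j/\|w_j\|)$, and let $\varepsilon_j\to0^+$. Then* (3) *is solvable if, for all $j$,*
$$\langle T(x+w_j)-Tx,w_j\rangle\ge-\varepsilon_j\|w_j\|\qquad\text{whenever }x,\,x+w_j\in K.$$

*Proof.* Part (i) follows from Lemma 8 and Theorems 15 and 19. For (ii), put $\alpha(w_j)=-\varepsilon_j\|w_j\|$ and $\alpha=-\infty$ elsewhere. Given $U$ and $\varepsilon$, choose $z\in U\setminus\{0\}$ and set $t_j=\|w_j\|/\|z\|$. For infinitely many $j$ we have $w_j/t_j\in U$, while $t_j\to0$ and $\alpha(w_j)/t_j\to0$. So (8) fails, and (i) applies. □

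*Remark 21.* Neither finite dimension nor the stronger hemicontinuity can be omitted from Theorem 19. In both examples below, $\eta(x,y)=x-y$ and $f=0$.

(1) On the weakly compact unit ball of $\ell^2$, the Kakutani-type self-map $\Phi x=(1-\|x\|,x_1,x_2,\dots)$ is $\sqrt2$-Lipschitz and has no fixed point. Thus $T=I-\Phi$ satisfies (1) with $\alpha(z)=-\|z\|^2$. Testing with $y=\Phi x$ shows that (3) has no solution.

(2) We use derivations, as in Kurepa's discontinuous quadratic functionals [16]. Extend $\{\pi\}$ to a transcendence basis of $\mathbb R$ over $\mathbb Q$, and let $\mathbb F$ be the field generated by its other elements. Differentiation with respect to π on $\mathbb F(\pi)$ extends to a derivation ∂ of $\mathbb R$.

The function $g(s)=\partial s+s-1/\pi$ has no zero. Indeed, the normalized field trace of a zero would be a rational function $P\in\mathbb F(\pi)$ with $P'+P=1/\pi$. This is impossible, since $P'+P$ cannot have a simple pole.

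On $K=[0,1]^2$, put $Tx=(g(x_2),-g(x_1))$. Then (1) holds with equality for $\alpha(z)=z_1\partial z_2-z_2\partial z_1$, and $\alpha(tz)=t^2\alpha(z)$. Also $\langle T(x+tz)-Tx,z\rangle=t\alpha(z)$, so $T$ is η-hemicontinuous. Since $g$ never vanishes, a solution must be a vertex of $K$. But $g(0)<0<g(1)$, so the first coordinate forces $x_1=1-x_2$ and the second forces $x_2=x_1$. No vertex satisfies both.

## 4. Variational-Like Inequalities with Conically Relaxed η-α Semimonotone Mappings

We finish with the semimonotone setting of Chen [17] and of [5, 6]. Now $K$ is a nonempty weak\* closed convex subset of $E^{**}$, and
$$A:K\times K\to E^*,\qquad\eta:K\times K\to E^{**},\qquad\alpha:E^{**}\to\mathbb R.$$
The function $f$ is proper and convex on $K$, with domain $D$. We apply the earlier definitions in the space $E^{**}$, regarding $E^*$ as a subspace of its dual.

*Definition 22.* The mapping $A$ is *conically relaxed η-α semimonotone* if each $A(x,\cdot)$ is conically relaxed η-α monotone and each $A(\cdot,y)$ is weak\*-to-norm continuous.

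Write $\Psi(x,y)=\langle A(x,x),\eta(y,x)\rangle+f(y)-f(x)$, and consider the problem
$$\text{find }x\in D\text{ such that }\Psi(x,y)\ge0,\quad\forall y\in K.\tag{16}$$

**Theorem 23.** *Let $A$ be conically relaxed η-α semimonotone. Assume that, for all $y,z,w\in K$:*

(i) *η satisfies* (a), *and $\eta(\cdot,y)$ is bounded on bounded sets;*

(ii) *$x\mapsto\langle A(z,w),\eta(x,y)\rangle$ is convex and weak\* lower semicontinuous;*

(iii) *$A(z,\cdot)$ is η-hemicontinuous;*

(iv) *$f$ and α are weak\* lower semicontinuous.*

*If $K$ is bounded, or if some $x_0\in D$ satisfies $\Psi(x,x_0)<0$ for all $x\in D$ of sufficiently large norm, then* (16) *has a solution.*

*Proof.* For $y\in D$, let $F(y)=\{x\in D:\Psi(x,y)\ge0\}$ and
$$G(y)=\{x\in K:\langle A(x,y),\eta(x,y)\rangle+f(x)+\hat\alpha(y-x)\le f(y)\}\subset D.$$
As before, $F$ is a KKM mapping. Inequality (5) for $A(x,\cdot)$ shows that $F(y)\subset G(y)$.

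If a bounded net $(x_i)$ in $K$ converges weak\* to $x$, then (i) and Definition 22 give
$$\langle A(x_i,y)-A(x,y),\eta(x_i,y)\rangle\to0.$$
By (ii) and (iv), each $G(y)$ therefore meets every closed ball in a weak\* compact set.

In both cases of the theorem, there are $x_0\in D$ and a closed ball $M$ containing $F(x_0)$. Let $Y\subset D$ be finite with $x_0\in Y$. Applying Lemma 4 to the closures of $F(y)\cap\operatorname{co}Y$, $y\in Y$, we obtain a point of $M\cap\bigcap_{y\in Y}G(y)$. By compactness, there is $x\in\bigcap_{y\in D}G(y)$.

This point satisfies (9) for $T=A(x,\cdot)$. By Theorem 9, it solves (16). □

*Remark 24.* Theorems 21 and 22 of [6] require α to be convex and to satisfy (4). This forces $\alpha(z)\ge\lim_{t\to0^+}\alpha(tz)/t=0$. Theorem 23 allows negative α and dispenses with convexity of α, with (4), and with finite-dimensional continuity. It adds the boundedness in (i) and uses weak\* hypotheses. For reflexive $E$ and η as in (i), it contains both theorems.

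In nonreflexive spaces, norm closedness of $K$ is not enough. For example, take $E=c_0$, the unit ball $K$ of $c_0\subset\ell^\infty$, the constant mapping $A\equiv(2^{-n})_n$, $\eta(x,y)=x-y$, and $f=0$. This functional does not attain its infimum on $K$, so (16) has no solution.

## References

[1] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, pp. 341–346, 1962.

[2] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Mathematica*, vol. 115, pp. 271–310, 1966.

[3] Yu. A. Dubinskii, "Quasilinear elliptic and parabolic equations of arbitrary order," *Russian Mathematical Surveys*, vol. 23, no. 1, pp. 45–91, 1968.

[4] P. O. Kasyanov, "Compact moduli of continuity and semibounded variation of nonlinear operators," arXiv:2612.25675, 2026.

[5] Y. P. Fang and N. J. Huang, "Variational-like inequalities with generalized monotone mappings in Banach spaces," *Journal of Optimization Theory and Applications*, vol. 118, pp. 327–338, 2003.

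[6] M. A. Kutbi and W. Sintunavarat, "On the solution existence of variational-like inequalities problems for weakly relaxed η-α monotone mapping," *Abstract and Applied Analysis*, vol. 2013, Article ID 207845, 2013.

[7] M.-R. Bai, S.-Z. Zhou, and G.-Y. Ni, "Variational-like inequalities with relaxed η-α pseudomonotone mappings in Banach spaces," *Applied Mathematics Letters*, vol. 19, pp. 547–554, 2006.

[8] Q. Chen and J. Luo, "Relaxed η-α quasimonotone and application to the generalized variational-like inequality problem," *Journal of Inequalities and Applications*, vol. 2013, article 488, 2013.

[9] N. Costea, D. A. Ion, and C. Lupu, "Variational-like inequality problems involving set-valued maps and generalized monotonicity," *Journal of Optimization Theory and Applications*, vol. 155, pp. 79–99, 2012.

[10] O. Chadli, G. Pany, and R. N. Mohapatra, "Existence and iterative approximation method for solving mixed equilibrium problem under generalized monotonicity in Banach spaces," *Numerical Algebra, Control and Optimization*, doi:10.3934/naco.2019034.

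[11] D. T. Luc, "Existence results for densely pseudomonotone variational inequalities," *Journal of Mathematical Analysis and Applications*, vol. 254, pp. 291–308, 2001.

[12] H. Brézis, "Équations et inéquations non linéaires dans les espaces vectoriels en dualité," *Annales de l'Institut Fourier*, vol. 18, no. 1, pp. 115–175, 1968.

[13] K. Fan, "A generalization of Tychonoff's fixed point theorem," *Mathematische Annalen*, vol. 142, pp. 305–310, 1961.

[14] S. Kempisty, "Sur les fonctions quasicontinues," *Fundamenta Mathematicae*, vol. 19, pp. 184–197, 1932.

[15] T. Banakh and O. Maslyuchenko, "Linearly continuous functions and $F_\sigma$-measurability," arXiv:1905.04575, 2019.

[16] S. Kurepa, "The Cauchy functional equation and scalar product in vector spaces," *Glasnik Matematičko-Fizički i Astronomski*, vol. 19, pp. 23–36, 1964.

[17] Y.-Q. Chen, "On the semi-monotone operator theory and applications," *Journal of Mathematical Analysis and Applications*, vol. 231, pp. 177–192, 1999.
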